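# How Short Can a Segment Be? Thresholds for Detecting Dense Structural Changes in Unions of Lines and Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for change-point detection by dynamic sparse subspace learning let the segment lengths grow while the number of channels $p$ stays fixed. We ask how short the segments can be as $p\to\infty$. The channels form hidden groups of bounded size, the noise is Gaussian with known variance $\sigma^2$, and each change affects a constant fraction of the channels.

Our main model has one-dimensional groups, $\pm1$ coefficients, and independent $\pm1$ basis functions whose unknown laws are at most twice the uniform law. In this model we find a sharp, explicit threshold $N_*$. Below it, no test asymptotically beats guessing. Above it, an online algorithm reports every change at the first post-change observation, over a horizon that is a small power of $p$. The threshold equals $\log_2p$ for $\sigma\le1$ and is asymptotic to $\sigma^4\log p/(4e\log\sigma)$ for large $\sigma$. At every noise level it lies strictly below the length needed to learn a positive fraction of the groups.

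For large $\sigma$, the order $\sigma^4\log p/\log\sigma$ remains optimal for bounded, incoherent, deterministic signals on lines. For planes the gain can disappear: we construct an example in which every group changes and order $\sigma^4\log p$ is necessary.

## 1 Introduction

Large sensor systems often contain many small groups of channels driven by common sources. Neighbouring electrodes record the same neurons, and markers on one limb follow the same movement. The sources vary during normal operation, and an event of interest appears as a change in the linear relations within the groups. When such events are frequent, a monitor has only a short history from which to judge the next one.

Xu, Wu, Yue and Li (2020) address this problem by dynamic sparse subspace learning (DSSL). In each candidate segment they regress every channel on the others with a LASSO penalty, and they choose the segmentation by dynamic programming. Their Theorems 1 and 2 concern recovery of the subspaces and change-points as the segment lengths tend to infinity with $p$ fixed. Other sequential methods monitor a single subspace (Jiao, Chen and Gu, 2018; Xie, Xie and Moustakides, 2020). These results do not say how much history is necessary when there are many subspaces, or whether the subspaces must be learned at all.

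Graphical models offer one comparison. Gangrade, Nazer and Saligrama (2017) show that detecting a change in a Gaussian graph can require order $\log p$ samples, as learning the graph does. However, their hard instances change a single edge, and the logarithm is the cost of searching for it. The argument does not apply when a constant fraction of the relations change. Covariance tests such as that of Li and Chen (2012) exploit dense changes, but they assume identically distributed observations within each segment.

Database alignment offers another, since a group of two channels is a hidden pair of correlated records. Recovering the pairs takes order $\log p$ features (Dai, Cullina and Kiyavash, 2019). Detecting their presence requires no such factor when the joint law is known, and Jiao, Wu and Xu (2025) determine the sharp conditions. Gong, Wu and Xu (2026) treat a shuffled linear model with unknown coefficients. In our problem, however, the groups are present under both hypotheses, and the law of each basis function is an unknown nuisance of growing dimension.

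We prove matching upper and lower bounds on the segment length, including the leading constant, in a binary model with one-dimensional groups. The lower bound applies to every procedure. The upper bound holds at lengths where no estimator can have the subspace detection property on which DSSL is built. We then show, for large noise, that this advantage extends to deterministic signals on lines and can fail for planes. To our knowledge, neither the threshold nor the separation between lines and planes was known. The main tool is a lemma showing that noisy hidden pairs can be close in total variation to conditionally independent observations, even when they are far from independent ones.

Section 2 gives the models, and Section 3 states the threshold. Section 4 describes the algorithm. Section 5 treats deterministic lines and planes, and Section 6 concludes. The proofs are in the appendices.

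## 2 Structural Change-point Modeling with Many Small Subspaces

### 2.1 Illustration of the Problem

Suppose that the channels come in unknown pairs, each carrying two noisy copies of a sequence of signs. At a change-point, one member of many of the pairs reverses its sign.

For two channels, multiply their entries at $k$ past times and average over all $\binom nk$ choices from a history of length $n$. Suitably normalized, this weight has mean one for a true pair and nearly zero otherwise. It may be far too noisy to identify any pair. Summed over all pairs of channels, it can nevertheless count the broken relations.

Two conditions govern this approach. The noise averages out when $\binom nk\rho^{2k}\gg1$, where $\rho$ measures the reliability of one observation. The bias from the unknown laws disappears when $\binom nk\gg p$. We show that no method succeeds substantially before both conditions can be met.

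### 2.2 Notations and Basic Assumptions

We observe
$$Y_{it}=X_{it}+\sigma\epsilon_{it},\qquad i=1,\dots,p,\quad t=1,\dots,N,$$
where the $\epsilon_{it}$ are independent standard normal variables, independent of $X$. A change-point $\tau$ is the last time of a segment. The noise level $\sigma>0$, the maximal group size $m\ge2$ and a fraction $\eta\in(0,1/10]$ are fixed and known. Limits are taken as $p\to\infty$. The positive constants $c,C$ may vary between occurrences.

**Assumption B1.** (Binary Lines) *The channels are partitioned into unknown groups of size at most $m$. For channel $i$ in group $l$,*
$$X_{it}=a_{it}\phi_l(t),$$
*where $a_{it}\in\{\pm1\}$ is deterministic and constant on each segment. The basis functions $\phi_l\in\{\pm1\}^N$ are independent. Their laws are unknown, may differ, and satisfy $\mathbb P(\phi_l=x)\le2\cdot2^{-N}$. At every change-point, $a_{it}a_{jt}$ changes sign for at least $\eta p$ within-group pairs $i<j$.*

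**Assumption B2.** (Deterministic Subspaces) *The matrix $X\in[-1,1]^{p\times N}$ is deterministic. In each segment the channels are partitioned into unknown groups of size at most $m$, and the rows of each group span a space of dimension at most $d$. The partition may differ between segments. For channels in different groups and every interval $I$ within the segment,*
$$\Big|\sum_{t\in I}X_{it}X_{jt}\Big|\le4\sqrt{|I|\log p}.$$

Independence in B1 and incoherence in B2 replace the absence of cross-correlation assumed by Xu et al. Exact orthogonality is impossible when there are more groups than time points. Under B1, their self-expressive assumption holds whenever every group has at least two channels.

The *risk* of a test is its worst-case false alarm probability plus its worst-case miss probability. Guessing has risk one.

### 2.3 The Critical Length

Put $\psi(y)=\tanh(y/\sigma^2)$ and $\rho=\mathbb E\,\psi(1+\sigma\epsilon)$. Let $Q_1$ be the law of a uniform sign plus noise. For $x=\pm1$, the density of $\mathcal N(x,\sigma^2)$ with respect to $Q_1$ is $1+x\psi$. Hence
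$$\int\psi\,dQ_1=0,\qquad\int\psi^2dQ_1=\rho<1,\qquad\frac1{1+\sigma^2}\le\rho\le\frac1{\sigma^2}.$$
The lower bound compares the posterior mean $\psi$ with the best linear predictor. The upper bound holds because $\tanh$ is odd and 1-Lipschitz.

Let $H(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$. The ratio $H(\kappa)/\kappa$ is strictly decreasing. Define
$$\kappa_*=\max\{\kappa\in(0,\tfrac12]:H(\kappa)\ge2\kappa\log(1/\rho)\},\qquad N_*=\frac{\log p}{H(\kappa_*)}.\tag{1}$$
If $\rho\ge1/2$, and in particular if $\sigma\le1$, then $N_*=\log_2p$. Since $H(\kappa)/\kappa=\log(e/\kappa)+O(\kappa)$, we have $\kappa_*\sim e\rho^2$ and
$$\frac{N_*}{\log p}\sim\frac{\sigma^4}{4e\log\sigma}\qquad(\sigma\to\infty).\tag{2}$$

## 3 Asymptotic Properties

We first give the lower bound, then its attainment, and finally the comparison with subspace learning. Throughout, $\varepsilon\in(0,1)$ is fixed.

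**Theorem 1.** *Under B1, let $p$ be even and $1\le\tau<N\le(1-\varepsilon)N_*$.*

*(1) Every test of no change against a single change at the known time $\tau$ has risk at least $1-o(1)$.*

*(2) If $\sigma\ge2$, this remains true when every group has exactly two channels.*

The proof is in Appendices A and B. The hard instances reverse the relations of a random set of pairs and perturb the laws of other basis functions by factors $1+o(1)$. This small perturbation conceals the change. Part (1) uses some channels that are unrelated to all others, whereas part (2) keeps every channel self-expressive.

**Theorem 2.** *There are a constant $c>0$ and an online algorithm, using $O(p^2\log^2p)$ operations per time step, with the following property. Suppose that B1 holds, $N\le p^c$, and every segment except possibly the last has length at least $(1+\varepsilon)N_*$. Then, with probability $1-o(1)$ uniformly over these models, the algorithm raises an alarm at $\tau+1$ for every change-point $\tau$, and at no other time.*

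The proof is in Appendix C. Across $N_*$, the problem thus passes from undetectable to exact localization with the smallest possible delay. Noise as large as the signal does not move the threshold.

Following Wang and Xu (2013), Xu et al. say that a coefficient matrix has the *subspace detection property* if each row is nonzero and supported on other channels of the same group. The next result is of a type familiar in database alignment. We prove it in Appendix C so that the comparison is made within one model.

**Proposition 1.** *Let the groups form a uniformly random perfect matching, with uniform basis functions, unit coefficients and no change. If*
$$N\le(1-\varepsilon)\frac{\log p}{\log(1+\rho^2)},$$
*then any list of at most $p$ pairs computed from $Y$ contains $o_{\mathbb P}(p)$ true pairs. In particular, every estimator has the subspace detection property with probability $o(1)$.*

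For $\kappa_0=\rho^2/(1+\rho^2)$ we have
$$0<\log(1+\rho^2)=H(\kappa_0)-2\kappa_0\log(1/\rho).$$
It follows that $\kappa_0\le\kappa_*$ and $\log(1+\rho^2)<H(\kappa_*)$. At every noise level, therefore, a change can be detected immediately after a segment too short to reveal the subspaces. By (2), the ratio of the two lengths is asymptotic to $4e\log\sigma$.

## 4 Online Detection without Subspace Learning

### 4.1 The Algorithm

Put $z_{ijs}=\psi(Y_{is})\psi(Y_{js})/\rho^2$, so that $\mathbb E[z_{ijs}\mid X]=X_{is}X_{js}$ for $i\ne j$. Let $I_t=\{t-n-1,\dots,t-2\}$. For even $k$, define
$$T_t=\sum_{i<j}\Bigg[\binom nk^{-1}\sum_{S\subset I_t,\,|S|=k}\ \prod_{s\in S}z_{ijs}\Bigg]\frac{1-z_{ij,t-1}z_{ijt}}2.\tag{3}$$
This estimates the number of relations broken between $t-1$ and $t$.

**Algorithm 1.** Initialize $\hat\tau=0$. For $t=1,\dots,N$:

1. If $t<\hat\tau+n+2$, proceed to the next observation.
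2. Otherwise compute $T_t$.
3. If $T_t\ge\eta p/2$, raise an alarm and set $\hat\tau=t-1$.

The inner sum in (3) is an elementary symmetric polynomial. The usual recursion evaluates it in $O(nk)$ operations.

### 4.2 Parameter Selection

Strict concavity of $H$ lets us fix $\kappa<\kappa_*/(1+\varepsilon)$ with $(1+\varepsilon)H(\kappa)>H(\kappa_*)$. Take
$$n=\lfloor(1+\varepsilon)N_*\rfloor-1,\qquad k=2\lfloor\kappa n/2\rfloor.$$
By Stirling's formula and (1), there is $c>0$ such that, for large $p$,
$$\binom nk\ge p^{1+2c},\qquad\rho^{-2k}\le p^{1-2c}.\tag{4}$$

The products in (3) are built from eigenfunctions of the likelihood ratio operator of a pair. The spectral tests of Jiao, Wu and Xu (2025) use the leading eigenfunctions. Here the unknown laws corrupt those, so we use a level of multiplicity greater than $p$. Logarithmic gains from high-degree unbiased estimators also occur in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

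## 5 Case Studies

This section studies two cases of B2 analytically.

### 5.1 Deterministic Signals on Lines

Let $d=1$ and fix $r\in(0,1]$. At time $t$, write
$$R_{ij}=\frac1n\sum_{s\in I_t}X_{is}X_{js},\qquad\Delta_{ij}=X_{i,t-1}X_{jt}-X_{j,t-1}X_{it}.$$
Call a change-point $\tau$ *$(n,r)$-visible* if the preceding segment has length at least $n+1$ and, at $t=\tau+1$, at least $\eta p$ pairs satisfy $|R_{ij}|\ge r$ and $|\Delta_{ij}|\ge r$.

**Theorem 3.** *Assume B2 with $d=1$.*

*(1) Let $\sigma\ge\sigma_0(\varepsilon,r)$ and*
$$n=\Big\lceil\frac{(1+\varepsilon)\sigma^4\log p}{2er^2\log\sigma}\Big\rceil.$$
*There are $c>0$ and an online algorithm such that, if $N\le p^c$ and all change-points are $(n,r)$-visible, its alarms are exactly the times $\tau+1$ with probability $1-o(1)$.*

*(2) Let $\sigma\ge2$, let $p$ be even, and let $N=n+2\le(1-\varepsilon)N_*$. Every test of no change against an $(n,1)$-visible change has risk at least $1-o(1)$.*

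The proof is in Appendix D. By (2), the two lengths differ by a factor tending to $2/r^2$ as $\sigma\to\infty$. The gain of $\log\sigma$ therefore does not depend on the signals being binary or random.

### 5.2 An Example with Planes

Let $p=3L$ with $L$ even, and divide the channels into three known classes of size $L$. The groups form a uniformly random partition into triples with one channel from each class. During the first $n\ge1$ times, each triple shares an independent uniform sequence of signs.

Each channel also receives a sign $\omega_i$, which determines its last two entries:

| | Class 1 | Class 2 | Class 3 |
|---|---|---|---|
| $\omega_i=+1$ | $(0,0)$ | $(0,\frac12)$ | $(0,1)$ |
| $\omega_i=-1$ | $(\frac13,\frac13)$ | $(\frac12,0)$ | $(1,0)$ |

These six points are the vertices of a complete quadrilateral. Three points, one from each class, are collinear exactly when their signs multiply to $+1$.

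Under $\mathbb P_+$, the signs are uniform subject to product $+1$ in every triple. Each group then has rank two, and there is no change. Under $\mathbb P_-$, every product is $-1$. Each group has rank two through time $n+1$ and leaves its plane at time $n+2$. The determinant of its last three columns has absolute value at least $1/6$. By Hoeffding's inequality, both priors satisfy B2 with $d=2$ and $m=3$ with probability $1-o(1)$ when $n=O(\log p)$.

**Theorem 4.** *There are absolute constants $c_0,C_0,\sigma_0>0$ such that the following hold for $\sigma\ge\sigma_0$.*

*(1) If $n\le c_0\sigma^4\log p$, the total variation distance between the laws of $Y$ under $\mathbb P_+$ and $\mathbb P_-$ tends to zero.*

*(2) If $n\ge C_0\sigma^4\log p$, learning the groups and then testing them distinguishes the two laws with error $o(1)$.*

The proof is in Appendix E. Here every group changes, yet no method improves on learning the groups by more than a constant factor. In particular, the length in Theorem 3 does not suffice for planes.

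## 6 Discussion and Conclusions

In the binary line model, $N_*$ is the exact first-order limit on how far the segment-length requirement of DSSL, or of any other method, can be reduced. Reaching it requires giving up the subspace detection property. The example with planes identifies a limit to this strategy: a change that leaves the law of every pair of channels intact can be as hard to detect as the groups are to learn.

Several questions remain. We have not determined the sharp constants under B2. The results take $p\to\infty$ with $\sigma$ fixed, and we make no claim about performance at moderate $p$. Growing group sizes, unknown noise variances and sparse changes are also not covered.

## Appendix A: Hidden Pairs as Conditionally Independent Observations

In this appendix, densities and norms refer to a probability measure $Q$ and its powers, and $\|\cdot\|$ is the $L^2$ norm. For $\int v=1$, put $\Pi(v)=v^{\otimes p}$ if $v\ge0$, and $\Pi(v)=1$ otherwise.

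**Lemma 1.** *Fix $\rho<1$ and let $p$ be even. All other objects may depend on $p$. Consider a probability density*
$$w=f\otimes f+\sum_{j=1}^De_j\otimes e_j+K.$$
*Here $\int f=1$. The $e_j$ are bounded, orthogonal and of mean zero, with $\|e_j\|^2\le\rho$. The kernel $K$ is bounded, symmetric and of finite rank, and it integrates to zero in each variable. Let $G=\sum g_je_j$ with independent standard normal $g_j$. Suppose that*
$$D/p,\qquad\|f-1\|_\infty,\qquad\mathbb E\|G\|_\infty/\sqrt p,\qquad\|K\|$$
*all tend to zero. Let $h$ be the density of $p$ points obtained by choosing a uniform perfect matching and drawing its pairs independently from $w$. Then*
$$\big\|h-\mathbb E\,\Pi(f+G/\sqrt p)\big\|_1\to0.$$

Han and Niles-Weed (2024) compare permutation mixtures with product measures. Here the divergence from the product of the marginals may be unbounded, and the random field $G$ accounts for it.

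We use Wick's formula, Gaussian concentration, and the standard bound $Cqs$ on the $L^q$ norm of a bilinear form in two independent standard Gaussian vectors whose matrix has Frobenius norm $s$.

*Proof.* **Step 1: a Gaussian representation.** Write $K=\sum\lambda_jK_j\otimes K_j$ with orthonormal mean-zero $K_j$. Let $Z=\sum\sqrt{\lambda_j}\gamma_jK_j$, allowing imaginary roots, where $\xi$ and the $\gamma_j$ are further independent standard normal variables. The field $F=\xi f+G+Z$ satisfies $\mathbb EF(y)F(y')=w(y,y')$. Wick's formula gives
$$h=\frac{\mathbb EF^{\otimes p}}{\mathbb E\xi^p}=\mathbb E\,h_v,\qquad v=f+G/\zeta,\qquad h_v=\mathbb E_Z(v+Z/\zeta)^{\otimes p}.$$
Here $\zeta>0$ has the law of $|\xi|$ reweighted by $\xi^p$, so $\zeta^2\sim\chi^2_{p+1}$. The function $h_v$ is real and has integral one, but it need not be positive. Fix $\theta\in(0,1/2)$ with $\rho(1+\theta)<(1-\theta)^2$.

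**Step 2: the region $|\zeta^2/p-1|\le\theta$.** Let $b$ be $v$ clipped to $[1-\theta,1+\theta]$. Put $r=v-b$ and $\bar r=\int r$, so that $\int b=1-\bar r$ and $|\bar r|\le\theta$. For an independent copy $Z'$ of $Z$, set
$$J=\int\frac{(r+Z/\zeta)(r+Z'/\zeta)}b.$$
By Cauchy–Schwarz,
$$\|h_v\|_1^2\le\Big(\int b\Big)^p\int\frac{h_v^2}{b^{\otimes p}}=\mathbb E_{Z,Z'}\big(1-\bar r^2+(1-\bar r)J\big)^p\le\mathbb E_{Z,Z'}e^{(1+\theta)p|J|}.\tag{5}$$

Expand $pJ$ in $Z$ and $Z'$. The constant term is at most $p\|r\|^2/(1-\theta)$. The linear term is a complex Gaussian variable with second absolute moment $O(\|K\|\,p\|r\|^2)$. The bilinear term has matrix $(p/\zeta^2)\sqrt{\lambda_j}\sqrt{\lambda_k}B_{jk}$, where $B_{jk}=\int K_jK_k/b$. Its Frobenius norm is $O(\|K\|)$, because
$$\sum_{j,k}|\lambda_j\lambda_k|B_{jk}^2\le\sum_j\lambda_j^2\sum_kB_{jk}^2\le4\|K\|^2.$$
Consequently, uniformly in $G$ and in $\zeta$ in this region, the right side of (5) is at most
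$$(1+o(1))\exp\Big\{\Big(\frac{1+\theta}{1-\theta}+o(1)\Big)p\|r\|^2\Big\}.\tag{6}$$

With probability $1-o(1)$ we have $r=0$. On this event $b=v$, so (5) and (6) give $\int h_v^2/v^{\otimes p}\le1+o(1)$. Hence $\|h_v-\Pi(v)\|_1=o(1)$.

To control the complementary event, note that $\|r\|$ is a $(\sqrt\rho/\zeta)$-Lipschitz function of $g$ with median zero. Therefore
$$\mathbb P(p\|r\|^2>s\mid\zeta)\le e^{-(1-\theta)s/(2\rho)}.$$
By (6) and the choice of $\theta$, the variable $\|h_v\|_1$ has a uniformly bounded moment of some order greater than one. The event $r\ne0$ thus contributes $o(1)$ in $L^1$.

**Step 3: the region $|\zeta^2/p-1|>\theta$.** We return to the unweighted variable $\xi$. Put $V=\xi f+G$ and $s=(\xi^2+\rho|g|^2)^{1/2}$, so that $\|V\|\le s+o(1)|\xi|$. Minkowski's inequality and the Gaussian moment bounds give
$$\|\mathbb E_ZF^{\otimes p}\|^2=\mathbb E_{Z,Z'}\Big(\int(V+Z)(V+Z')\Big)^p\le\big(\|V\|+C\sqrt{p\|K\|}\big)^{2p}.$$
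Now use $x^p\le p^{p/2}e^{\sqrt p\,x-p}$ for $x\ge0$, and $\mathbb E\xi^p\ge(p/e)^{p/2}$. The $L^1$ contribution of this region is at most
$$\int_{|\xi^2-p|\ge\theta p}\exp\{-\Psi/2+o(p+\xi^2)\}\,d\xi\,dg,\qquad\Psi=(s-\sqrt p)^2+(1-\rho)|g|^2.$$
The function $\Psi$ is continuous and homogeneous of degree two in $(\sqrt p,\xi,|g|)$. It vanishes only when $g=0$ and $\xi^2=p$. By compactness, $\Psi\ge c(p+\xi^2+|g|^2)$ on the region of integration. The integral is at most $C^{D+1}e^{-cp/4}=o(1)$.

**Step 4: removing $\zeta$.** The region in Step 3 has probability $o(1)$, so we have shown that $\|h-\mathbb E\Pi(f+G/\zeta)\|_1\to0$. Given $\zeta$ in the region of Step 2, Pinsker's inequality bounds the total variation distance between the laws of $g/\zeta$ and $g/\sqrt p$ by $C\sqrt D\,|\zeta^2/p-1|$. This is $O_{\mathbb P}(\sqrt{D/p})=o_{\mathbb P}(1)$. ∎

## Appendix B: Proof of Theorem 1

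Let $Q=Q_1^{\otimes N}$. For $S\subset\{1,\dots,N\}$, put
$$\chi_S(x)=\prod_{t\in S}x_t,\qquad\psi_S(y)=\prod_{t\in S}\psi(y_t).$$
The $\psi_S$ are orthogonal, with $\|\psi_S\|^2=\rho^{|S|}$. For uniform $x$ we have $\psi_S(y)=\mathbb E[\chi_S(x)\mid y]$. If two signal rows are $(x,x')$, their observations have density
$$\sum_{S,T}\mathbb E[\chi_S(x)\chi_T(x')]\,\psi_S\otimes\psi_T.\tag{7}$$

**Choice of a cutoff.** We choose $k$ such that
$$D:=\#\{S:|S|\le k\}\le p^{1-c},\qquad\sum_{|S|>k}\rho^{2|S|}\to0.\tag{8}$$
If $\rho\ge1/2$, take $k=N$. Otherwise let $N_1=\lfloor(1-\varepsilon)N_*\rfloor$, fix
$$\kappa_*<\kappa<\min\{1/2,\ \kappa_*/(1-\varepsilon)\},$$
and take $k=\kappa N_1$. Since $H(\kappa_*)=2\kappa_*\log(1/\rho)$,
$$D\le e^{N_1H(\kappa)}\le\rho^{-2k}\le p^{1-c}.\tag{9}$$
For $j>k$, monotonicity of $H(\kappa)/\kappa$ gives
$$\binom Nj\rho^{2j}\le\exp\{j[H(\kappa)/\kappa-2\log(1/\rho)]\}\le e^{-cj}.$$
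This proves (8).

**The perturbation.** Call $S$ even or odd according to the parity of $|S\cap(\tau,N]|$. Let $x^*$ denote $x$ with its entries after $\tau$ negated. Put $\alpha=1/2$ for part (1) and $\alpha=1$ for part (2). Draw
$$u=\sqrt{\alpha/p}\sum_{S\text{ odd},\,|S|\le k}g_S\chi_S.$$
The Gaussian maximal inequality over the $2^N$ points of the cube gives $\mathbb E\|u\|_\infty\le C\sqrt{DN/p}\to0$. Reset $u$ to zero if $\|u\|_\infty>1/2$. Then $1+2u$ is a density on the cube that is allowed by B1.

Write $\hat u(S)$ for the coefficients of $u$, and set $U=\sum\hat u(S)\psi_S$ and $f=1+U$. Conditional expectation gives $\|U\|_\infty\le\|u\|_\infty$.

**The two priors.** Split the channels into $p/2$ cells by a uniform perfect matching. Given $u$, fill the cells independently as follows. In the table, $x,x'$ are independent and uniform, and $\tilde x,\tilde x'$ are independent with density $1+2u$.

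| | No change | Change |
|---|---|---|
| Part (1) | $(x,x)$ or $(x,x')$, with probabilities $\frac12,\frac12$ | $(x,x)$, $(x,x^*)$ or $(\tilde x,\tilde x')$, with probabilities $\frac14,\frac14,\frac12$ |
| Part (2) | $(x,x)$ | $(x,x^*)$ or $(\tilde x,\tilde x)$, with probabilities $\frac12,\frac12$ |

A cell with independent rows consists of two groups of size one. Under the change prior, at least $p/10$ cells have the form $(x,x^*)$ with probability $1-o(1)$. Apart from this exceptional event, conditioning on $u$, the matching and the cell types gives a model satisfying B1.

By (7), the densities of one cell under the two priors are
$$w_0=1+\alpha\sum_{S\ne\emptyset}\psi_S\otimes\psi_S,\qquad w_1=f\otimes f+\alpha\sum_{S\ne\emptyset\text{ even}}\psi_S\otimes\psi_S+K_0.$$
In part (1), $K_0=U\otimes U$. In part (2),
$$K_0=-U\otimes U+K_1,\qquad K_1=\sum_{S,T\ne\emptyset}\hat u(S\triangle T)\,\psi_S\otimes\psi_T.$$

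**The remainder is small.** We have $\|U\otimes U\|=o_{\mathbb P}(1)$. In part (2), $\rho\le1/4$. The inequality $H(x)/x\ge\log(1/x)+1-x$, applied at $x=9\rho^2/4$, shows that $\kappa_*\ge9\rho^2/4$. Hence $3\rho^2\le\kappa\log(1/\rho)$. Summing first over the pairs with $S\triangle T=V$, we obtain
$$\mathbb E\|K_1\|^2\le\frac1p\sum_{|V|\le k}(2\rho)^{|V|}(1+\rho^2)^{N-|V|}\le\frac{\rho^{-k}(1+3\rho^2)^N}p\le\frac{\rho^{-2k}}p.$$
This tends to zero by (9).

**Conclusion.** Apply Lemma 1 to $w_0$, and to $w_1$ conditionally on $u$. Take the $e_j$ to be the functions $\sqrt\alpha\,\psi_S$ with $|S|\le k$ in the respective sums. Put the terms with $|S|>k$, together with $K_0$ in the case of $w_1$, into $K$. The hypotheses follow from (8), the preceding estimates and the same maximal inequality. For $w_1$ they hold outside an event of probability $o(1)$.

Under the change prior, the lemma supplies the even terms of the Gaussian field and $U$ supplies the odd terms. Both densities of $Y$ are therefore within $o(1)$ in $L^1$ of
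$$\mathbb E\,\Pi\Big(1+\sqrt{\alpha/p}\sum_{1\le|S|\le k}g_S\psi_S\Big).$$
Every test thus has risk at least $1-o(1)$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Suppose that $I_t\cup\{t-1\}$ lies in one segment. Let $B_t$ count the within-group pairs whose relation changes between $t-1$ and $t$, and put $D=\binom nk$.

Let $v_i\in\mathbb R^{2D}$ have coordinates $\prod_{s\in S}(\psi(Y_{is})/\rho)$. Here $S$ ranges over the $k$-subsets of $I_t$ and their unions with $\{t-1,t\}$. Then
$$T_t=\sum_{i<j}v_i^\top\Gamma v_j,$$
where $\Gamma$ is diagonal with entries $\pm1/(2D)$.

Since $k$ is even, a within-group summand has mean one if the relation changes and zero otherwise. Its second moment is at most $\rho^{-2k-4}$. The groups are independent and of bounded size, so these summands have total mean $B_t$ and total variance $O(p\rho^{-2k})$.

The remaining summands add up to $\sum_{l<l'}s_l^\top\Gamma s_{l'}$, where $s_l$ is the sum of the $v_i$ in group $l$. The $s_l$ are independent. Under a uniform basis function, the coordinates of $v_i$ are orthogonal with second moments at most $\rho^{-k-2}$. The density bound in B1 and Parseval's identity therefore give
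$$\mathbb Es_ls_l^\top\preceq C\rho^{-k}I,\qquad|\mathbb Es_l|\le C.$$

Center each $s_l$. The cross-group sum splits into orthogonal constant, linear and bilinear parts. Their second moments are $O(p^4/D^2)$, $O(p^3\rho^{-k}/D^2)$ and $O(p^2\rho^{-2k}/D)$, respectively. By (4),
$$\mathbb E(T_t-B_t)^2=O(p^{2-2c}).$$
Chebyshev's inequality and a union bound give $|T_t-B_t|<\eta p/2$ at all such times $t\le p^c$, with probability $1-O(p^{-c})$.

Every completed segment has length at least $n+1$. By induction over the change-points, Algorithm 1 tests only at such times, tests at every $\tau+1$, and always decides correctly. ∎

*Proof of Proposition 1.* Let $h_q$ be the density of $q\le p$ randomly matched rows, with $q$ even. Wick's formula gives
$$\|h_q\|^2=\frac{\mathbb EW^q}{((q-1)!!)^2},\qquad W=\sum_S\rho^{|S|}g_Sg_S'.$$
We have $W^q\le2^qq!\cosh(W/2)$ and
$$\mathbb E\cosh(W/2)=\prod_S(1-\rho^{2|S|}/4)^{-1/2}\le\exp\{(1+\rho^2)^N\}\le e^p.$$
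Thus $\|h_q\|^2\le C^p$.

Fix $\delta\in(0,1/2)$ and let $j=\lceil\delta p\rceil$. A given set $A$ of $j$ disjoint pairs belongs to the true matching with probability
$$\pi=[(p-1)(p-3)\cdots(p-2j+1)]^{-1}\le(e/p)^j.$$
The number of such sets is $\binom{p/2}j/\pi$. Conditional on containing $A$, the data have a density $h^A$ with $\|h^A\|^2\le(1+\rho^2)^{Nj}C^p$.

A list of at most $p$ pairs contains at most $2^p$ sets $A$. By Cauchy–Schwarz over $A$ and $y$, the probability that it contains $j$ true pairs is at most
$$\pi\sum_A\int h^A\,\mathbf 1\{A\text{ is listed}\}\le C^p\big[\pi(1+\rho^2)^{Nj}\big]^{1/2}\le C^pp^{-\varepsilon j/2}\to0.\qquad∎$$

## Appendix D: Proof of Theorem 3

For a real polynomial $F$, let $\hat F(y)=\mathbb EF(y+\mathrm i\sigma Z)$, where $Z$ is standard normal. This is the classical unbiased estimator of $F(X)$ (Stefanski, 1989). It satisfies
$$\mathbb E\hat F(Y)^2=\mathbb E|F(X+\sigma W)|^2,\tag{10}$$
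where $W$ has independent standard complex Gaussian entries. To verify (10), expand $F$ about $X$. The corresponding Hermite polynomials and complex monomials are orthogonal families with the same norms.

**Part (1).** Take $k=2\lceil(1+\varepsilon/2)\log p/(4\log\sigma)\rceil$ and $F_{ij}=R_{ij}^k\Delta_{ij}^2$. Run Algorithm 1 with the statistic $T_t=\sum_{i<j}\hat F_{ij}(Y)$ and the threshold $\eta pr^{k+2}/2$.

Suppose again that $I_t\cup\{t-1\}$ lies in one segment. At a visible change, $\mathbb ET_t\ge\eta pr^{k+2}$, since every $F_{ij}$ is nonnegative. Without a change, the within-group terms vanish, and
$$0\le\mathbb ET_t\le4p^2\mu^k,\qquad\mu=4\sqrt{(\log p)/n}\le10\sigma^{-2}\sqrt{\log\sigma}.$$

To bound the variance, put $\beta=\sigma^2(k!)^{1/(2k)}/\sqrt n$. Stirling's formula gives
$$\beta^2\to r^2\,\frac{1+\varepsilon/2}{1+\varepsilon}<r^2.$$
For $x\in[-1,1]^n$ and independent standard complex Gaussian vectors $W,W'$,
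$$\|\sigma W^\top x/n\|_{2k}\le\beta/\sigma,\qquad\|\sigma^2W^\top W'/n\|_{2k}\le\beta\sqrt{1+k/n}.$$
These follow from $\mathbb E|W_1|^{2k}=k!$ and $\mathbb E|W|^{2k}\le(n+k)^k$.

Choose $\sigma_0$ large, and then $p$ large. For a cross-group pair, perturbing one row by $\sigma W$ leaves the $L^{2k}$ norm of $R_{ij}$ at most $2/\sigma$. Perturbing both rows leaves it at most a constant $r'<r$. For a within-group pair, both norms are at most 3. The factor $\Delta_{ij}^2$ involves other times and contributes only a constant depending on $\sigma$.

The Hoeffding decomposition over the independent rows gives
$$\operatorname{Var}T_t\le\sum_i\Big\|\sum_{j\ne i}\mathbb E[\hat F_{ij}\mid Y_i]\Big\|_2^2+\sum_{i<j}\mathbb E\hat F_{ij}^2.$$
Applying (10) to one row in the first sum and to both rows in the second,
$$\operatorname{Var}T_t\le C\{p^3(2/\sigma)^{2k}+p\,9^k+p^2(r')^{2k}\}.$$

Divide the no-change mean by $pr^k$ and the variance by $p^2r^{2k}$. It remains to bound
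$$p(\mu/r)^k,\qquad p\,(2/(r\sigma))^{2k},\qquad p^{-1}(3/r)^{2k},\qquad(r'/r)^{2k}.$$
We have $\sigma^{-2k}\le p^{-1-\varepsilon/2}$ and $k\asymp\log p/\log\sigma$. Each of the four quantities is therefore $O(p^{-2c})$ for some $c>0$, once $\sigma_0$ is large. The argument ends as in Theorem 2.

**Part (2).** Use the priors of Theorem 1(2) with $\tau=n+1$. Every reversed pair has $R_{ij}=1$ and $|\Delta_{ij}|=2$. By Hoeffding's inequality and the density bound, incoherence fails for a given pair and interval with probability at most $8p^{-8}$. The priors therefore lie in the required classes with probability $1-o(1)$. ∎

## Appendix E: Proof of Theorem 4

**Part (2).** By Bernstein's inequality, when $C_0$ is large, thresholding the averages $(n-1)^{-1}\sum_{t<n}Y_{it}Y_{jt}$ at $1/2$ recovers all groups with probability $1-o(1)$. For each group, estimate the squared determinant of its last three columns without bias, as in Appendix D. Given $X$, the sum over the true groups has variance $O(L)$. Its mean is zero under $\mathbb P_+$ and at least $L/36$ under $\mathbb P_-$. Chebyshev's inequality completes the proof.

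**Part (1).** The first step is the Fourier argument used for hidden matching problems in communication complexity (Gavinsky et al., 2007; Verbin and Yu, 2011).

*Reduction to closed sets.* Reveal all the signs $\omega_i$, which can only help a test. The first $n$ columns of $Y$, called the history, have the same law under both priors. Let $w_M$ be their density given the partition $M$, with respect to the product of copies of $Q_1$. Put $h=\mathbb Ew_M$.

Call a set $U$ of channels *closed* if it is a union of groups. Let $q_U$ be the probability that it is closed, given the history. The conditional mean of $\prod_{i\in U}\omega_i$ is $q_U$ under $\mathbb P_+$ and $(-1)^{|U|/3}q_U$ under $\mathbb P_-$. The two means agree for the empty and full sets, since $L$ is even. Also $q_U=q_{U^c}$. By Parseval's identity and Cauchy–Schwarz, the squared conditional total variation distance is at most
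$$2\sum_{j=1}^{L/2}\ \sum_{|U|=3j}q_U^2,\tag{11}$$
where $U$ contains $j$ channels from each class. It suffices to show that (11) tends to zero in probability.

There are $\binom Lj^3$ such sets, each closed with prior probability $\binom Lj^{-2}$. With $h_U=\mathbb E[w_M\mid U\text{ closed}]$, Bayes' formula gives $q_U=\binom Lj^{-2}h_U/h$. The event $\mathcal E=\{h\ge1/L\}$ has probability at least $1-1/L$, and
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{|U|=3j}q_U^2\Big]=\binom Lj^{-1}\int_{\mathcal E}\frac{h_U^2}h.\tag{12}$$
Put $A=L^{1/10}$. Choose $c_0$ so small that $e^{Cn/\sigma^4}\le A$ for the absolute constants $C$ below.

*Small sets, $j\le\sqrt L$.* A partition is specified by two bijections from class 1 to classes 2 and 3. Start with a uniform partition $M'$. For each bijection, pair at random the points mapped from inside $U$ to outside with those mapped from outside to inside, and swap their images. The result $M$ is uniform conditional on $U$ being closed, by invariance under relabelings that preserve $U$. It differs from $M'$ in at most $4j$ triples.

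Let $w$ be the density of one triple at one time. By joint convexity of $(a,b)\mapsto a^2/b$, followed by Cauchy–Schwarz on the triples that differ,
$$\int\frac{h_U^2}h\le\mathbb E\int\frac{w_M^2}{w_{M'}}\le\Big(\int w^4\int w^{-2}\Big)^{2jn}.$$
With $z_i=y_i/\sigma^2$, we have
$$w=\frac{\cosh(z_1+z_2+z_3)}{\cosh z_1\cosh z_2\cosh z_3},\qquad|\log w|\le\frac32\sum_iz_i^2.$$
Since $\int w=1$, Taylor's theorem gives, for $q\in\{4,-2\}$ and large $\sigma$,
$$\int w^q-1\le C\int(\log w)^2e^{4|\log w|}\le C\sigma^{-4}.$$
Thus (12) is at most $(jA/L)^j\le L^{-2j/5}$. Its sum over $j\le\sqrt L$ is $o(1)$.

*Large sets, $j>\sqrt L$.* Let $B_s$ be the squared $L^2$ norm of the history density for $s$ hidden triples. Then $\|h_U\|^2=B_jB_{L-j}$. We claim that, for large $L$,
$$B_s\le\exp(L^{1/4})\qquad(s\le L).\tag{13}$$
Given (13), the sum of (12) over $\sqrt L<j\le L/2$ is at most $L^22^{-\sqrt L}\exp(2L^{1/4})=o(1)$, as required.

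To prove (13), take two independent partitions. Form the cubic bipartite multigraph whose vertices are their triples and whose edges are the channels. With the triples labeled at random, it is a union of three independent uniform perfect matchings. Integrating over the observations gives $B_s=\mathbb E\mathcal Z^n$, where
$$\mathcal Z=\mathbb E_x\prod_{\text{edges }ab}(1+\rho x_ax_b)$$
and the vertex signs are independent and uniform. On expanding the product, only edge sets with all degrees even survive. These are disjoint unions of cycles, including cycles of length two. Hence
$$\log\mathcal Z\le\sum_{\text{cycles }\gamma}\rho^{|\gamma|}.$$

At most $2^\ell$ cycles of length $\ell$ contain a given edge. Put $\ell_0=\log_2A$, and take $\sigma_0$ so large that $2\rho\le2^{-20}$. Cycles longer than $\ell_0$ then contribute at most $3L\sum_{\ell>\ell_0}(2\rho)^\ell=O(1/L)$.

Expose the edges one at a time, matching by matching. Let $J$ count the edges that complete a cycle of length at most $\ell_0$. Every such cycle contains one of these edges, so the short cycles contribute at most $C\rho^2J$. When $i$ endpoints remain available in the current matching, the next edge completes a short cycle with conditional probability at most $3\cdot2^{\ell_0}/i=3A/i$. Since $\rho^2\le\sigma^{-4}$ and $n/L\to0$,
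$$B_s\le2\,\mathbb EA^J\le2\prod_{i=1}^L(1+3A^2/i)^3\le2\exp\{9L^{1/5}(1+\log L)\}.$$
This proves (13). ∎

## References

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Dai, O. E., D. Cullina and N. Kiyavash (2019). Database alignment with Gaussian features. *AISTATS*.

Gangrade, A., B. Nazer and V. Saligrama (2017). Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.

Gavinsky, D., J. Kempe, I. Kerenidis, R. Raz and R. de Wolf (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*.

Gong, S., Y. Wu and J. Xu (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

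Jiao, S., Y. Wu and J. Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Jiao, Y., Y. Chen and Y. Gu (2018). Subspace change-point detection: A new model and solution. *IEEE Journal of Selected Topics in Signal Processing* 12, 1224–1239.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics* 40, 908–940.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods* 18, 4335–4358.

Verbin, E. and W. Yu (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*.

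Wang, Y.-X. and H. Xu (2013). Noisy sparse subspace clustering. *ICML*, 89–97.

Xie, L., Y. Xie and G. V. Moustakides (2020). Sequential subspace change point detection. *Sequential Analysis* 39. arXiv:1811.03936.

Xu, R., J. Wu, X. Yue and Y. Li (2020). Online structural change-point detection of high-dimensional streaming data via dynamic sparse subspace learning. arXiv:2009.11713.
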